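# Optimal One-bit Multi-label Learning When the Learner Chooses the Label

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu, Luo, Ye and Lin (2017) learn a rank-$k$ model with $d_1$ features and $d_2$ classes to spectral error $\epsilon$ from $\tilde O(k^{1.5}d_1d_2/\epsilon)$ Gaussian instances, each carrying one bit. We determine, up to logarithms, how far any scheme that collects one bit per instance can lower this number. The answer is a Buffon needle functional of the model's columns. We prove that it is a lower bound near every model of rank at most $k/2$, even for learners that ask arbitrary yes/no questions. A polynomial-time algorithm attains it by choosing one class to query on each instance. The worst-case complexity is $\tilde\Theta(\sqrt{kd_2}(d_1+d_2)/\epsilon)$. If no two columns are parallel and $\epsilon$ is small, it falls to $\tilde\Theta((d_1+\sqrt{kd_2})/\epsilon)$, and observing all $d_2$ labels of every instance does no better.

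## 1 Introduction

An annotator who is shown an article will often answer one question about it and no more. Qiu et al. [16] model this by revealing the label of one uniformly random class per instance. For $d_1>d_2$ they state a sample complexity of $\tilde O(k^{1.5}d_1d_2/\epsilon)$, times the squared condition number. The annotator limits the number of bits, but the system can often decide which question to display. We ask how many instances are needed when that decision is made as well as possible.

When the learner has no choice, error of order $1/m$ after $m$ instances is typical. This is known for one halfspace [13] and for one-bit sensing of sparse vectors and low-rank matrices [7, 10]. For halfspaces that share a $k$-dimensional representation, Aliakbarpour et al. [1] show that $\tilde\Theta(k(d_1+d_2)/\delta)$ examples give Hamming loss $\delta$ in the distribution-free setting. Cai et al. [6] obtain sharp rates for estimating a shared subspace.

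Several works let the learner choose its feedback. Cohen and Crammer [8] use margins to select one of several tasks for annotation in each round, and prove mistake bounds. Cabannes et al. [5] ask one binary question per instance and obtain $m^{-1/2}$ rates for convex losses. Hutton et al. [9] study the PAC sample complexity of a hypothesis class under a prescribed family of questions. Active learning of halfspaces [2] saves labels by discarding instances, whereas we count every instance. We know of no earlier work that determines the value of the choice for the low-rank model.

That value depends on the model. An instance is informative only if it lies near a decision boundary. Well-spread boundaries offer $d_2$ chances of this, and coinciding boundaries offer one. We show that the complexity is

$$\max_{S\subseteq[d_2]}\ \frac{\text{number of parameters of the classes in }S}{\Pr(\text{an instance lies near the boundary of some class in }S)}.$$

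The meaning of "near" is set by the loss. One algorithm attains this quantity simultaneously for the spectral, Frobenius, Hamming and worst-class losses, with no condition number or incoherence assumption. For separated classes and small error, it beats the $k(d_1+d_2)/\delta$ rate by a factor $d_2$. For hierarchical classes, the exponent of $1/\delta$ depends on the dimension of the set of columns.

Section 2 formulates the problem. Section 3 gives the algorithm and the main theorems, and Section 4 proves them from lemmas established in the appendix. Section 5 evaluates the bound on examples. Section 6 concludes.

## 2 Problem Formulation

### 2.1 Notation and Background

Let $2\le k\le\min(d_1,d_2)$. Let $\mathcal F_k$ be the set of $d_1\times d_2$ matrices of rank at most $k$ with unit columns. We write $w_j$ for column $j$ of $W$ and $W_S$ for the columns in $S$. The instances $x_1,\dots,x_m$ are independent $N(0,I_{d_1})$ vectors. Under the model $W$, the label vector of $x$ is $\operatorname{sign}(W^\top x)$.

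A **one-bit learner** sees all the instances and asks at most one yes/no question about the label vector of each. It may randomize, and it may choose the questions and their order adaptively. The protocol of [16] is a special case. Our algorithm uses much less freedom: it reads the instances in a stream and asks for one coordinate of each label vector.

Error is measured in the spectral norm $\|\cdot\|_2$ or in a norm $\|\Delta\|_{2,p}=(\sum_j\|\Delta_j\|^p)^{1/p}$ with $1\le p\le\infty$. The case $p=2$ is the Frobenius norm, and $p=\infty$ is the error on the worst class. Unit vectors $u,w$ at angle $\theta$ disagree on a random instance with probability $q=\theta/\pi$, and

$$2q\le\|u-w\|\le\pi q.\tag{1}$$

Thus $\|\cdot\|_{2,1}/d_2$ is the expected Hamming loss up to constants.

For unit vectors put $\rho(u,v)=\min(\|u-v\|,\|u+v\|)$. This satisfies the triangle inequality, and $1-\langle u,v\rangle^2\ge\rho(u,v)^2/2$. The letters $c,C$ denote positive absolute constants. Tildes hide powers of $\log(d_1d_2(1+1/\epsilon))$.

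Put $k_s=\min(k,s)$ and $D(s)=k_s(d_1+s)$. Up to constants, $D(s)$ counts the parameters of $s$ columns. Given the norm and the target error $\epsilon$, define the tolerance

$$\tau(s)=\epsilon\sqrt{k_s/s}\ \text{ for }\|\cdot\|_2,\qquad \tau(s)=\epsilon s^{-1/p}\ \text{ for }\|\cdot\|_{2,p}.$$

Both $1/\tau(s)$ and $s\tau(s)$ are nondecreasing.

**Definition 1.** For nonempty $S\subseteq[d_2]$ and $t>0$, let

$$\gamma_W(S,t)=\Pr\Big(\min_{j\in S}|\langle x,w_j\rangle|\le t\Big),\qquad 
\Phi(W,\epsilon)=\max_{S\neq\emptyset}\frac{D(|S|)}{\gamma_W(S,\tau(|S|))}.$$

The quantity $\gamma_W(S,t)$ is the chance that the random hyperplane $x^\perp$ passes close to a column in $S$. It is a Gaussian form of the Buffon needle probability, or Favard length, of a neighborhood of these columns.

**Definition 2.** The neighborhood $\mathcal N(W^0,\epsilon)$ consists of the $W\in\mathcal F_k$ such that, for every $s$, the $s$-th largest of the numbers $\|w_j-w_j^0\|$ is at most $10\tau(s)$. A learner *succeeds near* $W^0$ if its error is at most $\epsilon$ with probability at least $3/4$ under every $W\in\mathcal N(W^0,\epsilon)$. Let $m^*(W^0,\epsilon)$ be the least $m\ge1$ for which some one-bit learner does so. The learner may know $W^0$.

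**Challenges.** Classes compete for instances, so the sample received by one class is distorted by the others. Importance weights remove the distortion, but they are heavy-tailed. The algorithm must also perform well on every subset $S$ at once, without knowing where the boundaries lie.

### 2.2 Relation with Matrix Sensing

A query for class $j$ returns $\operatorname{sign}\langle xe_j^\top,W\rangle$. Our setting is therefore rank-one sensing in which nature supplies the left vector and the learner supplies the right one. Like [16] and binary iterative hard thresholding [10], we correct an estimate using its sign mistakes and the identity

$$\mathbb E[\operatorname{sign}\langle x,w\rangle\,x]=\sqrt{2/\pi}\,w\qquad(\|w\|=1).\tag{2}$$

We combine this with margin-based selection [2, 8], importance weighting [3], and truncation of heavy-tailed matrices [15]. The new step is to bound the variance of the update by a potential of the columns. A large potential then exhibits a set $S$ that is hard for every learner.

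## 3 Algorithm

Let $W^*$ be the true model and $\eta\in(0,1)$ a failure probability. Set

$$L=\log\big(2m(d_1+d_2)/\eta\big)\ge2,\qquad n=\lfloor m/(20L^2)\rfloor.$$

The algorithm keeps unit vectors $U=[u_1,\dots,u_{d_2}]$. It partitions the classes into levels $A_0,A_1,\dots$ and maintains the invariant

$$\|u_j-w_j^*\|\le2^{1-h}\quad\text{for all }j\in A_h.\tag{I}$$

**Splitting.** The routine $\mathrm{Split}(A,t)$ computes the potentials

$$P_j=\sum_{l\in A}\frac1{t+\rho(u_j,u_l)}\qquad(j\in A).$$

It returns $s=\lceil|A|/2\rceil$, the set $B$ of the $s$ classes of smallest potential, and $P=\max_{j\in B}P_j$.

**Choosing the label.** A *batch* consists of $n$ fresh instances. For each instance $x$, draw $J\in B$ with probabilities

$$p_j(x)=\frac{\phi_j(x)}{\sum_{l\in B}\phi_l(x)},\qquad \phi_j(x)=\exp\Big(-\frac{\langle x,u_j\rangle^2}{64t^2}\Big),$$

and ask for $y=\operatorname{sign}\langle x,w_J^*\rangle$.

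**Estimating.** For a statistic $Z$ with values $Z_1,\dots,Z_n$ on a batch, define the truncated mean

$$\mathrm{TM}(Z;\sigma^2)=\frac1n\sum_iZ_i\,\mathbf 1\{\|Z_i\|_2\le\sigma\sqrt{n/L}\}.$$

With $e_J\in\mathbb R^B$, we estimate $W_B^*$ and the error rate of a candidate $v_j$ by

$$Y_B=U_B+\mathrm{TM}\Big(\sqrt{\tfrac\pi2}\,\frac{y-\operatorname{sign}\langle x,u_J\rangle}{p_J(x)}\,xe_J^\top;\ 1250(d_1+s)t^2P\Big),\tag{3}$$

$$\hat q_j=\mathrm{TM}\Big(\frac{\mathbf 1\{J=j,\ y\ne\operatorname{sign}\langle x,v_j\rangle\}}{p_j(x)};\ 400t^2P\Big).\tag{4}$$

---

**Algorithm 1: One-bit learning with a chosen label**

**Input:** $m,k,\eta$. Start with arbitrary unit vectors $u_j$, with $A_0=[d_2]$ and all other levels empty.

For $h=0,1,\dots$, until a level is empty when reached, set $t=2^{1-h}$ and run two phases.

*Refining.* While $A_h\ne\emptyset$:

1. Call $\mathrm{Split}(A_h,t)$. If $n<10^8LD(s)P/s$, go to the closing phase.
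2. Compute $Y_B$ on a new batch. Normalize the columns of its best rank-$k$ approximation to get $v_j$, $j\in B$. Replace a zero column by any unit vector.
3. On another batch, compute $\hat q_j$ for each $j\in B$ with $\|v_j-u_j\|\le2t$. For those with $\hat q_j\le t/8$, set $u_j=v_j$ and move $j$ to $A_{h+1}$.

*Closing.* Set $A=A_h$. While $A\ne\emptyset$:

4. Call $\mathrm{Split}(A,t)$ and compute $Y_B$ on a new batch. Record it as the columns $B$ of a matrix $\bar Y$, and remove $B$ from $A$.

**Output:** $U$, and the best rank-$k$ approximation $\widehat W$ of $\bar Y$. If $n=0$ or the instances run out, output anything.

---

The algorithm uses polynomially many real arithmetic operations and singular value decompositions. Our two main results follow.

**Theorem 1 (lower bound).** Let $W^0\in\mathcal F_k$ have rank at most $k/2$, and let $\tau(d_2)\le1/18$.

(a) Every one-bit learner that succeeds near $W^0$ has
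$$m\sqrt{\log(16md_2)}\ge c\,\Phi(W^0,\epsilon).$$

(b) Every learner that sees all labels and succeeds near $W^0$ has
$$m\sqrt{\log(16md_2)}\ge c\,\frac{D(s)}{s\tau(s)}\quad\text{for each }s\le d_2\text{ with }\tau(s)\le1/18.$$

**Theorem 2 (upper bound).** For every $W^*\in\mathcal F_k$, the following holds with probability at least $1-\eta$. For each of our norms and each $\epsilon>0$ with

$$m\ge CL^{11/2}\,\Phi(W^*,\epsilon),$$

Algorithm 1 has error at most $\epsilon$. The estimate is $\widehat W$ for the spectral norm and $U$ for the norms $\|\cdot\|_{2,p}$.

**Corollary 1.** Under the assumptions of Theorem 1, $m^*(W^0,\epsilon)=\tilde\Theta(\Phi(W^0,\epsilon))$. Algorithm 1 attains this without knowing $W^0$, $\epsilon$ or the norm.

In particular, compound questions such as "does any of these tags apply?" gain at most logarithmic factors over single labels.

**Comparison.** Consider the spectral norm with $d_1\ge d_2$, and ignore logarithms and the condition number in [16]. Section 5 shows that the bound of [16] exceeds the optimal worst-case complexity over $\mathcal F_k$ by exactly a factor $k\sqrt{d_2}$.

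Now let $W^0$ be as in Theorem 1, with columns at pairwise distance $\rho\ge\rho_0$, and let $\epsilon\le\min(1/18,\rho_0/k)$. The factor becomes $k^{1.5}d_2$, and the complexities near $W^0$ are as follows.

| Feedback per instance | Number of instances |
|---|---|
| One uniformly random label | $\tilde\Omega(d_1d_2/\epsilon)$ |
| One chosen label | $\tilde\Theta(d_1/\epsilon)$ |
| All $d_2$ labels | $\tilde\Theta(d_1/\epsilon)$ |

The first row is essentially the single-halfspace bound of [13]; see the end of Section 4.1. It shows that this improvement requires the choice of label.

## 4 Theoretical Analysis

We begin with the geometry of $\gamma$. Part (d) is the classical energy bound for Favard length [14], adapted to our setting.

**Lemma 1.** Let $W$ have unit columns and let $S\neq\emptyset$.

(a) $\min(t,1)/2\le\gamma_W(S,t)\le|S|t$.

(b) $\gamma_W(S,at)\le a\gamma_W(S,t)$ for $a\ge1$.

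(c) If a unit vector $u$ has $\rho(w_j,u)\le r$ for all $j\in S$, then $\gamma_W(S,t)\le2t+2r\sqrt{2\log(2d_2)}$.

(d) If $t\le1$, then $\displaystyle\frac1{\gamma_W(S,t)}\le\frac8{|S|^2}\sum_{j,l\in S}\frac1{t+\rho(w_j,w_l)}$.

The next lemma shows that the potential controls the importance weights on the instances where $u_j$ errs.

**Lemma 2.** Let $(s,B,P)$ be returned by $\mathrm{Split}(A,t)$. If $j\in B$, $\|v-u_j\|\le2t$ and $\|a\|=1$, then

$$\mathbb E\Big[\frac{(1+\langle a,x\rangle^2)\,\mathbf 1\{\operatorname{sign}\langle x,v\rangle\ne\operatorname{sign}\langle x,u_j\rangle\}}{p_j(x)}\Big]\le192t^2P.$$

Second moments suffice, by the following rank-one form of Minsker's estimate [15].

**Lemma 3.** Let $Z$ be a random $b_1\times b_2$ matrix of rank at most one, with $\|\mathbb EZZ^\top\|_2\le\sigma^2$ and $\|\mathbb EZ^\top Z\|_2\le\sigma^2$. With probability at least $1-(b_1+b_2)e^{-L}$,
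$$\|\mathrm{TM}(Z;\sigma^2)-\mathbb EZ\|_2\le4\sigma\sqrt{L/n}.$$

These two lemmas give our replacement for the RIP-type condition of [16].

**Lemma 4.** Condition on the history up to a call of Split, and suppose (I) holds.

(a) With probability at least $1-\eta/m$,
$$\|Y_B-W_B^*\|_2^2\le2\cdot10^4(d_1+s)t^2PL/n.\tag{5}$$

(b) Suppose Step 2 is executed and satisfies (5). With probability at least $1-\eta/m$, Step 3 preserves (I) and moves at least $s/2$ classes.

The algorithm stops refining when the potential is too large. The following lemma turns this event into a hard subset.

**Lemma 5.** Suppose (I) holds, $\emptyset\ne A\subseteq A_h$, $t=2^{1-h}$ and $h+1\le2L$. If $\mathrm{Split}(A,t)$ returns $(s,B,P)$, then some $S\subseteq A$ of size $s$ satisfies

$$P\le C_1L^{3/2}\,\frac{s}{\gamma_{W^*}(S,t)},$$

where $C_1$ is an absolute constant.

For the lower bound we hide about $D(|S|)$ bits in the columns $S$. The repeated-block construction is standard in matrix completion [11].

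**Lemma 6.** Let $W^0\in\mathcal F_k$ have rank at most $k/2$. Let $|S|=s$ and $t=9\tau(s)\le1/2$. There are an integer $N\ge D(s)/9$ and a family of $M\ge e^{N/8}$ matrices in $\mathcal N(W^0,\epsilon)$ at pairwise distance greater than $2\epsilon$. Each agrees with $W^0$ outside $S$ and has columns
$$w_j=\sqrt{1-t^2}\,w_j^0+tz_j,\qquad\|z_j\|=1\qquad(j\in S).$$

Finally, $\Phi$ grows little within a neighborhood.

**Lemma 7.** If $W\in\mathcal N(W^0,\epsilon)$, then
$$\Phi(W,\epsilon)\le C\sqrt{\log\big(4d_2^2/\min(\epsilon,1)\big)}\;\Phi(W^0,\epsilon).$$

### 4.1 Proof of Theorem 1

We count transcripts, as in the entropy bound for binary queries [12], but charge only for questions about instances near a boundary.

If $\tau(|S|)>1/18$, Lemma 1(a) bounds the ratio for $S$ in Definition 1 by $36D(d_2)$. This is at most $36$ times the ratio for $[d_2]$. So it suffices to treat a set $S$ of size $s$ with $\tau(s)\le1/18$.

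Draw $W$ uniformly from the family of Lemma 6, and put $\beta=\sqrt{2\log(16md_2)}$. Call a member of the family *regular* if $|\langle x_i,z_j\rangle|\le\beta$ for all $i\le m$ and $j\in S$. By a union bound, $W$ is regular with probability at least $7/8$.

Call a pair $(i,j)$ *close* if $j\in S$ and $|\langle x_i,w_j^0\rangle|\le2\beta t$. Since $2\sqrt{1-t^2}>1$, every regular member gives the same label as $W^0$ on every pair that is not close. Let $K$ count the instances that belong to a close pair. By Lemma 1(b),

$$\mathbb EK\le18\beta m\,\gamma_{W^0}(S,\tau(s)).\tag{6}$$

Fix the instances and the learner's random seed. This fixes $K$. Restricted to regular members, the learner's decision tree branches only at questions about these $K$ instances. Each instance is queried at most once, so there are at most $2^K$ outputs. An output is within $\epsilon$ of at most one member. Therefore

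$$\frac34\le\frac18+\Pr(K>N/16)+\frac{2^{\lfloor N/16\rfloor}}M.$$

The last term is at most $1/2$. For $N<16$ this follows from $M\ge2$, and for $N\ge16$ from $M\ge e^{N/8}$. Markov's inequality now gives $\mathbb EK\ge N/128$. Together with (6) and $N\ge D(s)/9$, this proves (a).

For (b), let $K$ count close pairs. The regular members produce at most $2^K$ complete label tables, so again $\mathbb EK\ge N/128$. Now $\mathbb EK\le18\beta ms\tau(s)$, which proves (b). ∎

With uniformly random labels, count only the observed close pairs. This divides the last expectation by $d_2$, and $s=1$ gives the first row of the table.

### 4.2 Proof of Theorem 2

Since $\Phi\ge1$, we may assume $m\ge CL^{11/2}$. Then $n\ge m/(40L^2)\ge1$.

*The run completes.* At most $m$ batches are drawn. By Lemma 4 and a union bound over the first failure, with probability at least $1-\eta$ the invariant and all conclusions of that lemma hold throughout. We work on this event, which depends on neither the norm nor $\epsilon$.

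Every potential is at least $1/t$, and $D(s)\ge s$. Hence a class can enter level $h\ge1$ only if $n\ge10^8L\,2^{h-2}$. It follows that $h+1\le2L$ on every level used.

Each refining round removes at least a quarter of $A_h$, so a level has at most $1+\log_{4/3}d_2\le4L$ such rounds. It has at most $1+\log_2d_2\le2L$ closing rounds. In total there are at most $2L(8L+2L)=20L^2$ batches, so the instances do not run out.

*Refining stops only at sufficient accuracy.* Fix a norm and an $\epsilon$ satisfying the hypothesis, and write $\Phi=\Phi(W^*,\epsilon)$. By Definition 1 and Lemma 1(b), every $S$ of size $s$ satisfies

$$\gamma_{W^*}(S,t)\ge\min\{1,t/\tau(s)\}\,D(s)/\Phi.$$

Lemma 5 then shows that every call of Split satisfies

$$\frac{10^8LD(s)P}{ns}\le\xi\max\Big\{1,\frac{\tau(s)}t\Big\},\qquad\xi:=\frac{10^8C_1L^{5/2}\Phi}n\le\frac1{4L}.\tag{7}$$

The bound on $\xi$ holds when $C$ is large enough.

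From now on $A_h$ denotes the final content of level $h$. If it is nonempty, refining stopped because the left side of (7) exceeded one. Since $\xi<1$, this forces

$$t\le\xi\,\tau(s_h),\qquad s_h=\lceil|A_h|/2\rceil.\tag{8}$$

*The norms $\|\cdot\|_{2,p}$.* By (I) and (8),
$$\|(U-W^*)_{A_h}\|_{2,p}\le t|A_h|^{1/p}\le2\xi\epsilon.$$
Summing over at most $2L$ levels gives error at most $\epsilon$.

*The spectral norm.* A closing round at level $h$ has $s\le s_h$, so $t\le\xi\tau(s)$. By (5) and (7),

$$\|Y_B-W_B^*\|_2^2\le\frac{t^2s}{k_s}\cdot\frac{10^8LD(s)P}{ns}\le\frac{\xi t\tau(s)s}{k_s}\le\xi^2\epsilon^2.$$

At most $4L^2$ such blocks partition the columns. Squared spectral norms are subadditive over column blocks, so $\|\bar Y-W^*\|_2\le2L\xi\epsilon\le\epsilon/2$. Passing to the best rank-$k$ approximation at most doubles the error. ∎

Corollary 1 follows from Theorem 1(a), Theorem 2 with $\eta=1/4$, and Lemma 7. The factors $\log m$ are harmless because Lemma 1(a) bounds $\Phi$ by a polynomial in $d_1,d_2,1/\epsilon$.

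## 5 Examples

We evaluate $\Phi$ for three kinds of model. *Hamming accuracy* $\delta$ means error $\epsilon=\delta d_2$ in $\|\cdot\|_{2,1}$.

**Theorem 3.** Consider spectral accuracy $\epsilon\le1/18$ or Hamming accuracy $\delta\le1/18$.

(a) *Worst case.* The maximum of $\Phi$ over $\mathcal F_k$ has order
$$\sqrt{kd_2}\,(d_1+d_2)/\epsilon\quad\text{(spectral)},\qquad k(d_1+d_2)/\delta\quad\text{(Hamming)}.$$
Rank-one matrices attain this order.

(b) *Separated classes.* If $\rho(w_j,w_l)\ge\rho_0>0$ for all $j\ne l$, then $\Phi\le8k(d_1+d_2)/\rho_0+8F$, where
$$F=\frac{d_1+\sqrt{kd_2}}\epsilon\quad\text{(spectral)},\qquad F=\frac{k(d_1+d_2)}{d_2\delta}\quad\text{(Hamming)}.$$
Near any model of rank at most $k/2$, a learner that sees all labels needs $\tilde\Omega(F)$ instances.

(c) *Classes of dimension $\alpha>0$.* Suppose $d_2\delta^\alpha\ge k$ and, for all $j$ and all $r\in[\delta,1]$,
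$$\kappa^{-1}d_2r^\alpha\le\#\{l:\rho(w_j,w_l)\le r\}\le\kappa d_2r^\alpha.$$
Then for Hamming accuracy, with constants depending on $\alpha$ and $\kappa$,
$$\Phi=\tilde\Theta\big(kd_1\,\delta^{-1/(1+\alpha)}+kd_2\,\delta^{-\max(1-\alpha,0)}\big).$$

By Theorems 1 and 2, part (a) gives the minimax complexity of one-bit learning over $\mathcal F_k$, up to logarithms.

Part (b) shows that one chosen label matches full supervision once the target error is small. It applies almost surely to the random rank-three models in the experiments of [16], whose columns are pairwise non-parallel.

Part (c) covers taxonomies in which each class splits repeatedly into closer subclasses. For example, take the columns from a sufficiently deep stage of a self-similar Cantor set of dimension $\alpha<1$ on a short circular arc. This model has rank two. For $k\ge4$ and large $d_2$, its complexity is $\tilde\Theta(kd_2\delta^{-(1-\alpha)})$. Thus every exponent strictly between zero and one occurs.

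## 6 Conclusion

With one bit per instance, the complexity of low-rank multi-label learning is set by the group of classes that has the most parameters relative to its chance of receiving an informative instance. Choosing a single label by its margin attains this limit.

Our bounds leave polylogarithmic gaps and assume noiseless Gaussian data. The algorithm stores $O(d_1d_2)$ numbers, which is more than the $O(k(d_1+d_2))$ of [16]. The local lower bound uses spare rank, as when the rank is known only within a factor of two. We have not determined the local complexity when the rank is known exactly.

## Appendix A: Preliminary

**Matrix Bernstein inequality** [17, Theorem 6.1.1]. Let $X_i$ be independent centered $b_1\times b_2$ matrices with $\|X_i\|_2\le R$. Suppose $\sum_i\mathbb EX_iX_i^\top$ and $\sum_i\mathbb EX_i^\top X_i$ both have norm at most $V$. Then

$$\Pr\Big(\Big\|\sum_iX_i\Big\|_2\ge z\Big)\le(b_1+b_2)\exp\Big(-\frac{z^2/2}{V+Rz/3}\Big).$$

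We also use the following standard facts [4].

- A standard normal $g$ satisfies $\Pr(|g|>\beta)\le2e^{-\beta^2/2}$.
- Centered Gaussians $g_1,\dots,g_s$ of variance at most $r^2$ satisfy $\mathbb E\max_j|g_j|\le r\sqrt{2\log(2s)}$.
- The cube $\{\pm1\}^N$ contains at least $e^{N/8}$ words at pairwise Hamming distance at least $N/4$. This follows from greedy packing and Hoeffding's inequality.

## Appendix B: Proof of Lemmas

### B.1 Proof of Lemma 1

(a) Use $\min(t,1)/2\le\Pr(|g|\le t)\le t$ and a union bound.

(b) Remove columns that repeat up to sign. The sets
$$E_j=\{x:|\langle x,w_j\rangle|<|\langle x,w_l\rangle|\text{ for all }l\in S\setminus\{j\}\}$$
then partition $\mathbb R^{d_1}$ up to a null set. Define $T_jx=x-(1-1/a)\langle x,w_j\rangle w_j$.

This map lowers $|\langle x,w_j\rangle|$ by $(1-1/a)|\langle x,w_j\rangle|$, and lowers every other $|\langle x,w_l\rangle|$ by at most that amount. It therefore sends $E_j\cap\{|\langle x,w_j\rangle|\le at\}$ into $E_j\cap\{|\langle x,w_j\rangle|\le t\}$. It has determinant $1/a$ and does not increase $\|x\|$. So the Gaussian measure of the second set is at least $1/a$ times that of the first. Sum over $j$.

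(c) The claim is trivial for $r\ge1$. Otherwise, after changing signs, $w_j=a_ju+b_j$ with $a_j\ge1/2$, $b_j\perp u$ and $\|b_j\|\le r$. The event defining $\gamma_W(S,t)$ implies
$$|\langle x,u\rangle|\le2t+2\max_{j\in S}|\langle x,b_j\rangle|.$$
The two sides are independent, so the probability is at most the expectation of the right side.

(d) Let $R$ count the $j\in S$ with $|\langle x,w_j\rangle|\le t$. Then $\mathbb ER\ge|S|t/2$.

For a pair at distance $\rho>0$, the joint density of the two inner products is at most $1/(\sqrt2\pi\rho)$. Hence both lie in $[-t,t]$ with probability at most $\min(t,t^2/\rho)\le2t^2/(t+\rho)$. The last bound also holds for $\rho=0$. Now use $\Pr(R>0)\ge(\mathbb ER)^2/\mathbb ER^2$. ∎

### B.2 Proof of Lemma 2

Write $v-u_j=2tb$ with $\|b\|\le1$. If the signs differ, then $|\langle x,u_j\rangle|\le2t|\langle x,b\rangle|$. On that event,

$$\frac1{p_j}=\phi_j^{-2}\sum_{l\in B}\phi_j\phi_l\le e^{\langle x,b\rangle^2/8}\sum_{l\in B}\phi_j\phi_l.$$

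Fix $l$. Put $\mu=1/(32t^2)$, $\rho=\rho(u_j,u_l)$ and $H=I+\mu(u_ju_j^\top+u_lu_l^\top)$. The standard Gaussian density times $\phi_j\phi_l$ equals $(\det H)^{-1/2}$ times the $N(0,H^{-1})$ density. Moreover,

$$\det H=1+2\mu+\mu^2(1-\langle u_j,u_l\rangle^2)\ge\mu^2(64t^2+\rho^2/2)\ge\mu^2(t+\rho)^2/4.$$

Thus $(\det H)^{-1/2}\le64t^2/(t+\rho)$.

Since $H^{-1}\preceq I$, Cauchy–Schwarz bounds the $N(0,H^{-1})$ expectation of $(1+\langle a,x\rangle^2)e^{\langle x,b\rangle^2/8}$ by
$$\big(\mathbb E(1+g^2)^2\cdot\mathbb Ee^{g^2/4}\big)^{1/2}=(6\sqrt2)^{1/2}<3.$$
Summing over $l\in B$ gives at most $192t^2P_j\le192t^2P$. ∎

### B.3 Proof of Lemma 3

Let $R=\sigma\sqrt{n/L}$. For a matrix of rank at most one and unit vectors $a,b$, we have $|a^\top Zb|\,\|Z\|_2=\|Z^\top a\|\,\|Zb\|$. Hence

$$\mathbb E\big[|a^\top Zb|\,\mathbf 1\{\|Z\|_2>R\}\big]\le\frac{\mathbb E[\|Z^\top a\|\,\|Zb\|]}R\le\frac{\sigma^2}R.$$

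So truncation introduces a bias of norm at most $\sigma\sqrt{L/n}$.

The centered truncated matrices have norm at most $2R$ and total variance at most $n\sigma^2$. By Bernstein's inequality, their sum exceeds $3\sigma\sqrt{nL}$ in norm with probability at most $(b_1+b_2)e^{-3L/2}$. Divide by $n$ and add the bias. ∎

### B.4 Proof of Lemma 4

(a) Let $Z$ be the statistic in (3). Averaging over $J$ cancels $p_J$, so (2) gives $\mathbb EZ=W_B^*-U_B$. Let $I_j$ indicate that $u_j$ and $w_j^*$ disagree on $x$. For a unit vector $a$, Lemma 2 gives

$$a^\top\mathbb E[ZZ^\top]a=2\pi\sum_{j\in B}\mathbb E[\langle a,x\rangle^2I_j/p_j]\le384\pi st^2P.$$

The matrix $\mathbb E[Z^\top Z]$ is diagonal, with entries $2\pi\mathbb E[\|x\|^2I_j/p_j]\le384\pi d_1t^2P$. Since $384\pi<1250$, Lemma 3 gives (5).

(b) Here $n\ge10^8LD(s)P/s$, so (5) gives $\|Y_B-W_B^*\|_2^2\le2\cdot10^{-4}t^2s/k_s$. Rank-$k$ approximation at most doubles the spectral error and leaves an error matrix of rank at most $2k_s$. Normalization maps each column to a nearest unit vector, so it at most doubles each column error. Therefore

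$$\sum_{j\in B}\|v_j-w_j^*\|^2\le32k_s\|Y_B-W_B^*\|_2^2\le t^2s/128.$$

At least $s/2$ classes thus have $\|v_j-w_j^*\|\le t/8$. Call them *good*.

Consider any $j\in B$ with $\|v_j-u_j\|\le2t$. The statistic in (4) has mean $q_j$, the probability that $v_j$ and $w_j^*$ disagree. When they disagree, one of them disagrees with $u_j$. So Lemma 2 bounds the second moment by $384t^2P$. By Lemma 3 and a union bound, with probability at least $1-\eta/m$ all these $j$ satisfy
$$|\hat q_j-q_j|\le80t\sqrt{PL/n}\le t/100.$$

A good class has $\|v_j-u_j\|\le9t/8$ and, by (1), $q_j\le t/16$. It is therefore moved. Every moved class has $\|v_j-w_j^*\|\le\pi(t/8+t/100)<t/2$, which preserves (I). ∎

### B.5 Proof of Lemma 5

Let $S$ consist of the $s$ classes of largest potential. Since $2s\le|A|+1$, each has $P_j\ge P$.

Write $A(j,r)=\{l\in A:\rho(u_j,u_l)\le r\}$. Group the classes $l$ by the least $i\ge0$ with $l\in A(j,2^it)$. Since $2^ht=2$, this gives

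$$P_j\le\sum_{i=0}^h\frac{2|A(j,2^it)|}{2^it}.$$

So each $j\in S$ has a radius $r_j\ge t$ with $|A(j,r_j)|\ge Pr_j/(4L)$.

We apply the Vitali covering argument. Go through these balls in decreasing order of radius, keeping each one that is disjoint from those already kept. Let $T$ be the set of kept centers. Disjointness gives
$$\sum_{i\in T}r_i\le4L|A|/P\le8Ls/P.$$

The ball of each $j\in S$ meets a kept ball whose center $i$ has $r_i\ge r_j$. Hence $\rho(u_j,u_i)\le2r_i$, and (I) gives $\rho(w_j^*,u_i)\le3r_i$. By Lemma 1(c),

$$\gamma_{W^*}(S,t)\le\sum_{i\in T}\Big(2t+6r_i\sqrt{2\log(2d_2)}\Big)\le C_1L^{3/2}s/P.\qquad∎$$

### B.6 Proof of Lemma 6

Let $d=d_1-\operatorname{rank}W^0\ge d_1/2$. Let $Q\in\mathbb R^{d_1\times d}$ have orthonormal columns orthogonal to those of $W^0$. Put
$$k'=\min(\lfloor k/2\rfloor,s),\qquad N=k'\max(d,s).$$
Then $k_s/3\le k'\le\min(d,k_s)$ and $N\ge D(s)/9$.

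Take the code in $\{\pm1\}^N$ from Appendix A, and turn each word into a $d\times s$ sign matrix $G$. If $d\ge s$, fill $k'$ columns with the word and repeat them cyclically. Otherwise do the same with $k'$ rows. Index the columns $g_j$ of $G$ by $S$, and set $z_j=Qg_j/\sqrt d$.

The resulting $W$ has unit columns and rank at most $k/2+k'\le k$. Since $t\le1/2$, each changed column moves by $(2-2\sqrt{1-t^2})^{1/2}\le1.04t\le10\tau(s)$. As $\tau$ is nonincreasing, $W\in\mathcal N(W^0,\epsilon)$.

Each bit appears at least $\min(d,s)/(2k')$ times in $G$. So two sign matrices differ in at least $ds/8$ entries. The difference $\Delta$ of the corresponding models has $\|\Delta\|_F^2\ge t^2s/2$. It has rank at most $k'$, and at most $s$ nonzero columns, each of norm at most $2t$. Consequently,

$$\|\Delta\|_2\ge t\sqrt{\frac s{2k_s}},\qquad\|\Delta\|_{2,p}\ge s^{1/p-1}\|\Delta\|_{2,1}\ge s^{1/p-1}\frac{\|\Delta\|_F^2}{2t}\ge\frac{ts^{1/p}}4.$$

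With the respective tolerances, these bounds equal $9\epsilon/\sqrt2$ and $9\epsilon/4$. Both exceed $2\epsilon$. ∎

### B.7 Proof of Lemma 7

Fix $S$ of size $s$. Put $t=\tau(s)$ and $s'=\lceil s/2\rceil$, so that $\tau(s')\le2t$ and $D(s)\le4D(s')$. At most $s'-1$ columns move by more than $10\tau(s')$. Hence some $S'\subseteq S$ of size $s'$ has $\|w_j-w_j^0\|\le20t$ throughout.

Let $\bar t=\min(t,1)$ and $\beta=\sqrt{2\log(4d_2/\bar t)}$. Except with probability $\bar t/2$, we have $|\langle x,w_j-w_j^0\rangle|\le20\beta t$ for all $j\in S'$. By Lemma 1(a) and (b),

$$\gamma_{W^0}(S',\tau(s'))\le\gamma_W\big(S,(2+20\beta)t\big)+\bar t/2\le(3+20\beta)\gamma_W(S,t).$$

Thus $D(s)/\gamma_W(S,t)\le4(3+20\beta)\Phi(W^0,\epsilon)$. The claim follows because $t\ge\epsilon/d_2$. ∎

## Appendix C: Proof of Theorem 3

(a) Lemma 1(a) gives $\Phi\le2D(d_2)/\tau(d_2)$. For a rank-one matrix all boundaries coincide, so the set $S=[d_2]$ gives $\Phi\ge D(d_2)/\tau(d_2)$. Substitute $\tau(d_2)=\epsilon\sqrt{k/d_2}$ or $\tau(d_2)=\delta$.

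(b) For $|S|=s$ and $t\le1$, Lemma 1(d) gives
$$1/\gamma_W(S,t)\le8/(st)+8/\rho_0.$$
For $t>1$ this follows from Lemma 1(a), since $\rho_0\le\sqrt2$.

The ratio $D(s)/(s\tau(s))$ equals $\sqrt{k_s/s}\,(d_1+s)/\epsilon$ for spectral accuracy and $D(s)/(d_2\delta)$ for Hamming accuracy. In each case it is at most $F$. For the lower bound, apply Theorem 1(b) with $s=d_2$, and in the spectral case also with $s=1$.

(c) For the upper bound, let $|S|=s=fd_2$ and $t=\tau(s)=\delta/f$. If $t>1$, the ratio for $S$ is at most $2D(d_2)$, which is within the claimed bound. Otherwise, group the pairs in Lemma 1(d) by dyadic distance. A ball of radius $r\in[t,1]$ about a column contains at most $\min(s,\kappa d_2r^\alpha)$ members of $S$, so

$$\frac1{\gamma_W(S,t)}\lesssim\log(1/\delta)\,\max_{t\le r\le1}\ \min\Big\{\frac1r,\frac{r^{\alpha-1}}f\Big\}.$$

Pairs at distance greater than $1/2$ are covered by the term $r=1$.

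Since $1/f\le r/\delta$, the minimum is at most $\min(1/r,r^\alpha/\delta)\le\delta^{-1/(1+\alpha)}$. Also, $f$ times the minimum is at most $r^{\alpha-1}\le\delta^{-\max(1-\alpha,0)}$. The upper bound follows from $D(s)\le kd_1+kd_2f$.

For the first term of the lower bound, let $S$ be a ball of radius $r=\delta^{1/(1+\alpha)}$ about a column. Then $s\asymp d_2r^\alpha\ge k$, so $D(s)\gtrsim kd_1$ and $\tau(s)\asymp r$. Lemma 1(c) gives $\gamma_W(S,\tau(s))\lesssim r\sqrt{\log(2d_2)}$.

For the second term, take $S=[d_2]$. A maximal set of columns at pairwise distance greater than $2\delta$ has at most $\kappa\delta^{-\alpha}$ elements, because their $\delta$-balls are disjoint. Their $2\delta$-balls cover all the columns. Lemma 1(c) therefore gives
$$\gamma_W([d_2],\delta)\lesssim\min\Big\{1,\ \delta^{1-\alpha}\sqrt{\log(2d_2)}\Big\}.$$
Since $D(d_2)\ge kd_2$, this proves the second term. ∎
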